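\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\setlist{noitemsep}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Proving the VC generalization bound for causal models by multiplying out a product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a causal model from a class of small VC dimension explains the outcomes of a statistical test on many data sets, it is likely to predict the outcome on the next one. This is the main theorem of Janzing, Faller and Vankadara (2023), who take it over from Vapnik. We give a short, self-contained proof with the same constants. It uses no ghost sample, no random signs or permutations, and no concentration inequality. Instead, we multiply out a product and recognize each term as a conditional probability that the model makes a given set of errors. Counting these sets and applying Markov's inequality finishes the proof.

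A more careful estimate of the same product yields the optimal constant in the exponent for all deviations up to $1/4$.
\end{abstract}

\section{Introduction}

A class of small VC dimension can behave in only a few ways on a sample. Generalization does not follow at once, because models that agree on the sample may have very different expected errors. Since \citet{VC1971}, the usual remedy has been to replace the expected error with the error on a second, `ghost' sample, and then to shuffle the two samples.

\citet{Janzing2023} rely on the resulting bound when they read causal models as predictors of test outcomes. Their Theorem~1, which underlies both of their experiments, is justified by a reference to \citet[Theorem~6.7]{Vapnik2006}. Here we prove it from scratch. Their separate bound for real-valued properties is not our subject.

\subsection{Why is one sample enough?}

The expected error of a model is itself the probability of a behaviour on the sample, so it need not be replaced with anything.

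\begin{example}[a single data set]
Let a model have expected error $R$ and loss $\ell\in\{0,1\}$ on the observed data set. Then
\[
R+(1-\ell)\;\le\;\Prob(\text{some model is wrong})+\mathbf{1}\{\text{some model is right}\}.
\]
The left-hand side is one plus the generalization gap $R-\ell$. The right-hand side is the same for all models, and its mean is the expected number of behaviours of the class.
\end{example}

For $k$ data sets we multiply $k$ such factors. The product has $2^k$ terms, one for each conceivable behaviour, and the same comparison works term by term.

\subsection{Our contributions}

\begin{enumerate}[(a)]
\item We bound the expected maximum of this product by the expected number of behaviours on the sample (Lemma~\ref{lem:product}). The generalization bound follows in a few lines. The whole proof, including the counting lemma, is in Sections~\ref{sec:capacity} and~\ref{sec:proof}.
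\item We show that the same lemma gives the tail $e^{-2k\epsilon^2}$ for deviations $\epsilon\le 1/4$, where the main theorem only asks for $e^{-k\epsilon^2/4}$ (Section~\ref{sec:sharp}). This is not needed for (a).
\end{enumerate}

\subsection{Related work}

The shortest earlier proof we know introduces the ghost sample through Jensen's inequality and then inserts random signs. See \citet[Chapter~3]{Devroye2001} for this technique and \citet{Portier2026} for a recent use with exponential moments. We compare it with our proof in Section~\ref{sec:revisit}. \citet{Catoni2004} avoids the classical symmetrization lemma, but still uses a shadow sample and averages over permutations. \citet{Csikos2020} present a folklore proof for finite set systems that needs no symmetrization. It combines Chernoff's bound with an induction over nested subsamples, and its constants are much larger than those required here.

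Several of our ingredients are known. Lemma~\ref{lem:count} is a form of the lemma of \citet{Sauer1972} and \citet{Shelah1972}, with the usual inductive proof. For one fixed model, our product is the wealth of a gambler, as used for confidence intervals by \citet{Waudby2024}. Estimating such products by $\ln(1+x)\ge x-x^2$ is familiar from \citet{Cesa2007}. The expected number of behaviours is a classical quantity of VC theory, and \citet{Hanneke2026} recently used it as a potential function to bound the size of concept classes. The step we have not seen elsewhere is Lemma~\ref{lem:product}, which links this quantity to the product.

\section{The formal setting}

We follow \citet{Janzing2023}. A data set $D$ contains observations of a tuple $S_D$ of variables out of $X_1,\dots,X_n$. A test returns $Q_T(D)\in\{0,1\}$, and each model $M$ in a class $\cM$ makes a prediction $Q_M(S_D)\in\{0,1\}$. The VC dimension $h$ of $\cM$ is the size of the largest collection of tuples on which the functions $Q_M$ realize all binary labelings. There are only finitely many such functions, so maxima over $\cM$ exist and are measurable.

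Let $D_1,\dots,D_k$ be drawn independently from a distribution $P_D$, and write $[k]:=\{1,\dots,k\}$.

\begin{definition}[expected and empirical error]
The loss of $M$ on $D$ is $\ell_M(D):=|Q_T(D)-Q_M(S_D)|$. We set
\[
R(M):=\Exp[\ell_M(D)],\qquad L(M):=\frac1k\sum_{j=1}^k\ell_M(D_j).
\]
\end{definition}

\begin{definition}[error sets]
The error set of $M$ is $E_M:=\{j\in[k]:\ell_M(D_j)=1\}$. The random variable $N:=|\{E_M:M\in\cM\}|$ counts the distinct error sets.
\end{definition}

\section{Capacity and the number of error sets}\label{sec:capacity}

A family of sets \emph{shatters} $I$ if every subset of $I$ is the intersection of $I$ with a member of the family.

\begin{lemma}[Sauer--Shelah bound]\label{lem:count}
If a family $\cF$ of subsets of $[m]$ shatters no set with more than $h$ elements, then $|\cF|\le t^{-h}(1+t)^m$ for all $0<t\le1$.
\end{lemma}

\begin{proof}
We use induction on $m$. If $m=0$ or $h=0$, then $|\cF|\le1$. Otherwise, let $\cF_0$ consist of the members that avoid $m$, and $\cF_1$ of the other members with $m$ deleted. A set $I$ shattered by $\cF_0\cup\cF_1$ is shattered by $\cF$. If $I$ is shattered by $\cF_0\cap\cF_1$, then $\cF$ shatters $I\cup\{m\}$, so $|I|\le h-1$. Hence
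\[
|\cF|=|\cF_0\cup\cF_1|+|\cF_0\cap\cF_1|\le(t^{-h}+t^{1-h})(1+t)^{m-1}=t^{-h}(1+t)^m.\qedhere
\]
\end{proof}

Fix the data sets. If the error sets shatter $I$, then the predictions $(Q_M(S_{D_j}))_{j\in I}$ take all $2^{|I|}$ values, so $|I|\le h$. For $1\le h\le2k$, the choice $t=h/(2k)$ therefore gives
\begin{equation}\label{eq:count}
N\le(2k/h)^h e^{h/2}\le(2ek/h)^h.
\end{equation}

\section{Generalization bounds}

\subsection{The main theorem}\label{sec:proof}

For $0\le\lambda\le1$, consider the non-negative product
\[
W_\lambda(M):=\prod_{j=1}^k\Big(1+\lambda\big(R(M)-\ell_M(D_j)\big)\Big).
\]

\begin{lemma}[product inequality]\label{lem:product}
$\Exp[\max_{M\in\cM}W_\lambda(M)]\le\Exp[N]$.
\end{lemma}

\begin{proof}
First let $\lambda=1$. For every fixed $M$, multiplying out and using independence gives
\begin{align*}
W_1(M)&=\sum_{I\subseteq[k]}R(M)^{|I|}\prod_{j\notin I}\big(1-\ell_M(D_j)\big)\\
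&=\sum_{I\subseteq[k]}\Prob\big(M\text{ has error set }I\,\big|\,(D_j)_{j\notin I}\big)\\
&\le\sum_{I\subseteq[k]}\Prob\big(\text{some model has error set }I\,\big|\,(D_j)_{j\notin I}\big).
\end{align*}
The last sum does not depend on $M$, and its expectation is $\Exp[N]$.

For general $\lambda$, the identity $1+\lambda x=(1-\lambda)+\lambda(1+x)$ gives
\begin{equation}\label{eq:mix}
W_\lambda(M)=\sum_{J\subseteq[k]}\lambda^{|J|}(1-\lambda)^{k-|J|}\prod_{j\in J}\big(1+R(M)-\ell_M(D_j)\big).
\end{equation}
The subsample $(D_j)_{j\in J}$ has at most $N$ error sets. By the first case, each product on the right thus has expected maximum at most $\Exp[N]$. The weights sum to one, which proves the claim.
\end{proof}

We now obtain Theorem~1 of \citet{Janzing2023}. It holds for all models simultaneously, and thus also for a model inferred from the data.

\begin{theorem}[VC generalization bound]\label{thm:main}
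Let $\cM$ have VC dimension $h$ with $1\le h\le2k$, and let $0<\eta<1$. With probability at least $1-\eta$, every $M\in\cM$ satisfies
\begin{equation}\label{eq:main}
R(M)\le L(M)+2\sqrt{\frac{h\left(\ln\frac{2k}{h}+1\right)-\ln\frac{\eta}{9}}{k}}.
\end{equation}
\end{theorem}

\begin{proof}
Call the last term $\epsilon$. Since $R(M)\le1$, we may assume $\epsilon<1$. Set $\lambda:=\epsilon/2$. For $x\ge-1/2$ we have $\ln(1+x)\ge x-x^2$, because the difference vanishes at $0$ and has derivative $x(1+2x)/(1+x)$. As $|R(M)-\ell_M(D_j)|\le1$, any model that violates \eqref{eq:main} therefore has
\[
\ln W_\lambda(M)\ge k\lambda\big(R(M)-L(M)\big)-k\lambda^2\ge k\epsilon^2/4.
\]
By Markov's inequality, Lemma~\ref{lem:product} and \eqref{eq:count}, such a model exists with probability at most $(2ek/h)^h e^{-k\epsilon^2/4}=\eta/9$.
\end{proof}

\begin{remark}[range of $h$]\label{rem:range}
\citet{Janzing2023} leave the range of $h$ implicit, and ours loses nothing. For $h=0$ we have $N=1$, and the proof applies with the term containing $h$ read as zero. For $h>2k$, the bound is trivial if $\epsilon\ge1$ and false in general if $\epsilon<1$. To see this, take any $h\ge k$. Let $S_D$ be uniform on $m\ge h$ tuples, let the test always return $1$, and let the models be all predictors that return $1$ on at most $h$ tuples. This class has VC dimension $h$. On every sample, some model has $L(M)=0$ and $R(M)\ge1-h/m$, and $m$ can be arbitrarily large.
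\end{remark}

\begin{remark}[other learning problems]
Finiteness of the class served only to ensure measurability. With suprema in place of maxima, the proof applies to every countable class of binary classifiers on any probability space.
\end{remark}

\subsection{The optimal exponent}\label{sec:sharp}

Only the scalar estimate of $W_\lambda$ has to be refined to get a much stronger bound.

\begin{lemma}[growth of the product]\label{lem:growth}
If $0<\epsilon\le1/4$ and $R(M)-L(M)\ge\epsilon$, then $W_{4\epsilon}(M)\ge e^{2k\epsilon^2}$.
\end{lemma}

We defer the calculation to Appendix~A.

\begin{theorem}[VC bound with optimal exponent]\label{thm:sharp}
For $0<\epsilon\le1/4$,
\begin{equation}\label{eq:sharp}
\Prob\Big(\max_{M\in\cM}\big(R(M)-L(M)\big)\ge\epsilon\Big)\le\Exp[N]\,e^{-2k\epsilon^2}.
\end{equation}
If $1\le h\le4\epsilon k$, the factor $\Exp[N]$ can be replaced with $(4e\epsilon k/h)^h$.
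\end{theorem}

\begin{proof}
Set $\lambda:=4\epsilon$. Lemmas~\ref{lem:product} and~\ref{lem:growth} and Markov's inequality give \eqref{eq:sharp}. By Lemma~\ref{lem:count}, the subsample indexed by $J$ has at most $t^{-h}(1+t)^{|J|}$ error sets. Using this count in \eqref{eq:mix} yields
\[
\Exp\big[\max_M W_\lambda(M)\big]\le t^{-h}(1+\lambda t)^k,
\]
which is at most $(e\lambda k/h)^h$ for $t=h/(\lambda k)$.
\end{proof}

The constant $2$ cannot be increased, even for a single model with $R(M)=1/2$. \citet{Devroye1982} attains it by counting behaviours on $k^2$ points. \citet{Talagrand1994} attains it with a prefactor of smaller order than ours, but with an unspecified universal constant.

\begin{remark}[a restriction on $\epsilon$ is necessary]
Inequality \eqref{eq:sharp} is what one would get by treating the error sets as $N$ fixed models and applying Hoeffding's inequality to each. That reasoning is invalid, since an error set does not determine $R(M)$. A two-sided bound of this form is sometimes stated for all $\epsilon>0$, for instance in \citet[Theorem~1.2]{Iosevich2026}. In the example of Remark~\ref{rem:range}, however, the probability is $1$ and $N\le2^k$. Such a bound therefore fails for large $k$ whenever $\sqrt{(\ln2)/2}<\epsilon<1$.
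\end{remark}

\section{Revisiting the standard proof}\label{sec:revisit}

\paragraph{What is removed?}
In its shortest form, the standard argument draws a ghost sample $D'_1,\dots,D'_k$ and independent uniform signs $\sigma_1,\dots,\sigma_k$. With $N'$ counting the error sets on all $2k$ data sets, it reads
\begin{align*}
\Exp\max_M e^{\lambda k(R(M)-L(M))}
&\le\Exp\max_M e^{\lambda\sum_j(\ell_M(D'_j)-\ell_M(D_j))}\\
&=\Exp\max_M e^{\lambda\sum_j\sigma_j(\ell_M(D'_j)-\ell_M(D_j))}
\le\Exp[N']\,(\cosh\lambda)^k.
\end{align*}
This takes four probabilistic steps: Jensen's inequality over the ghost sample, invariance of the joint law under swaps, a union bound conditional on both samples, and the exponential moment of a sum of random signs. Lemma~\ref{lem:product} replaces all four with one inclusion of events: if $M$ has error set $I$, then some model has error set $I$. No auxiliary random variables and no symmetry of the sample are used.

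\paragraph{What remains?}
Both proofs use the Sauer--Shelah bound, Markov's inequality, and one scalar estimate. This is $\cosh\lambda\le e^{\lambda^2/2}$ in the standard proof and $\ln(1+x)\ge x-x^2$ in ours. The former gives the exponent $k\epsilon^2/2$. The latter gives $k\epsilon^2/4$, which is exactly what \eqref{eq:main} requires.

\section{Conclusions}

The generalization bound for causal models can be proved on the training sample alone. A large gap between expected and empirical error makes the product $W_\lambda$ exponentially large, while multiplying out shows that its maximum is, on average, at most the number of error sets. We leave open how far beyond $\epsilon=1/4$ inequality \eqref{eq:sharp} remains true.

\appendix
\section*{Appendix A}

The following calculation is used only for Theorem~\ref{thm:sharp}.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Write $p:=R(M)$ and $q:=L(M)$, so that $0\le q\le p-\epsilon$. Since $p>0$, all factors of $W_\lambda(M)$ are positive for $0\le\lambda\le1$, and
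\[
\tfrac1k\ln W_\lambda(M)=(1-q)\ln(1+\lambda p)+q\ln\big(1-\lambda(1-p)\big).
\]
The right-hand side is non-increasing in $q$. Let $G(\lambda)$ be its value at $q=p-\epsilon$. It suffices to show $G(4\epsilon)\ge2\epsilon^2$.

Put $s:=2p-1$ and $v:=p(1-p)=(1-s^2)/4$. Then $G(0)=0$ and, for $0\le\lambda\le4\epsilon$,
\[
G'(\lambda)=\frac{\epsilon-\lambda v}{1+\lambda s-\lambda^2v}\ge(\epsilon-\lambda v)(1-\lambda s+\lambda^2v),
\]
because the numerator is non-negative and $1/(1+x)\ge1-x$ for $x>-1$. Integrating from $0$ to $4\epsilon$ gives $G(4\epsilon)\ge2\epsilon^2(1+B)$, where
\[
B:=s^2-\tfrac43\,\epsilon s(1+2s^2)+\tfrac23\,\epsilon^2(1-s^2)(1+3s^2).
\]
We check $B\ge0$ in three cases.
\begin{itemize}
\item For $-1\le s\le0$, all three terms are non-negative.
\item For $0\le s\le\frac12$, we have $\frac83\epsilon s^3\le\frac13s^2$ and $(1-s^2)(1+3s^2)\ge1$. Hence $B\ge\frac23(s-\epsilon)^2$.
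\item For $\frac12\le s\le1$, we drop the last term and use $\epsilon\le\frac14$ to get $B\ge\frac13s(1-s)(2s-1)\ge0$.\qedhere
\end{itemize}
\end{proof}

\end{document}
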